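# High-Dimensional Experimental Design without Enumeration

Claude

*Autonomous unpublished manuscript*

## Abstract

The robust inverse propensity score (RIPS) estimator of Camilleri, Katz-Samuels and Jamieson carries out a continuous experimental design with far fewer measurements than dimensions. It computes one robust mean per target vector, so it cannot be run on exponentially large target sets. Its authors asked whether this cost can be avoided. We show that it can, losing logarithmic factors in the worst-case error, whenever the convex hull of the targets has a linear programming lift of size $m$ or has $m$ edge directions. This covers paths, bipartite matchings, spanning trees and all matroids, under any linear embedding into an RKHS. The reason is geometric. In every Euclidean structure, such a polytope is controlled by $m$ efficiently computable test vectors, at a cost within $O(\sqrt{\log m})$ of its Gaussian width. We obtain polynomial-time algorithms for regret minimization and pure exploration over exponentially many items, with finite-variance noise and no additive dimension term. We also obtain a nearly optimal polynomial-time mean estimator for every norm whose dual ball is such a polytope, given a bound on the covariance.

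## 1 Introduction

We consider the misspecified kernel bandit model of Camilleri et al. (2021) when there are too many alternatives to list. There is a finite set $\mathcal X$ of measurements and a finite set $\mathcal Z$ of items, each with an unknown mean. At time $t$ the learner picks $x_t\in\mathcal X$ and sees $y_t=\mu_{x_t}+\xi_t$. There are two goals.

**Regret minimization.** Here $\mathcal Z=\mathcal X$, and the learner wants $R_T=\sum_{t\le T}(\max_x\mu_x-\mu_{x_t})$ to be small.

**Pure exploration.** Here $\mathcal X$ is an explicit list. Using few measurements, the learner must name an item whose mean is nearly the largest, with probability at least $1-\delta$.

**Assumption 1.** A known map $\phi$ sends $\mathcal X\cup\mathcal Z$ into a Hilbert space $\mathcal H$. For some unknown $\theta_*\in\mathcal H$ and $h\ge0$, we have $|\mu_x-\langle\theta_*,\phi(x)\rangle|\le h$ on $\mathcal X\cup\mathcal Z$.

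**Assumption 2.** We have $|\mu_x|\le B$ on $\mathcal X$. Given the past and $x_t$, the law of $\xi_t$ depends only on $x_t$, with mean zero and variance at most $\sigma^2$. Both bounds are known, and we set $\nu^2=B^2+\sigma^2$.

The items are given implicitly, through their convex hull.

**Definition 1.** A *description of size $m$* of a polytope $K$ is one of the following.

- **(L)** A lift $K=\{u_0+Pq:q\in Q\}$, where $Q=\{q\in\mathbb R^m_{\ge0}:Mq=b\}$ is nonempty and bounded.
- **(E)** A list of $m$ vectors such that every edge of $K$ is parallel to one of them.

**Assumption 3.** The learner has a description of size $m$ of $K=\operatorname{conv}\phi(\mathcal Z)$, and can maximize linear functions of $\phi(z)$ over $\mathcal Z$ in polynomial time.

Polynomial-size lifts exist for paths in acyclic graphs, bipartite matchings, rankings and spanning trees (Martin, 1991). Some matroids have no small lift (Rothvoss, 2013). However, every edge of a matroid or polymatroid polytope is parallel to some $e_i$ or $e_i-e_j$ (Topkis, 1984).

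Both kinds of description are preserved by linear maps. So the feature of a path or a basis may be a sum of *arbitrary* vectors of $\mathcal H$ attached to its elements. We may take $\mathcal H=\mathbb R^d$ (Section 2.1). Throughout, $C$ denotes an absolute constant whose value may change.

### 1.1 Elimination algorithms and experimental design

Each stage of an elimination algorithm has a set $\mathcal V$ of surviving feature vectors. It must estimate $\langle v,\theta_*\rangle$ uniformly over $v\in\mathcal V-\mathcal V$. For a design $\lambda\in\triangle_{\mathcal X}$ and $\gamma\ge0$, write
$$A^{(\gamma)}(\lambda)=\sum_x\lambda_x\phi(x)\phi(x)^\top+\gamma I,\qquad \eta=\sqrt\gamma\,\|\theta_*\|+h .$$
The benchmark for this task is the Gaussian width (Katz-Samuels et al., 2020),
$$w(K,A)=\mathbb E\max_{u\in K}\langle u,G\rangle,\qquad G\sim N(0,A^{-1}).$$
Let $K=\operatorname{conv}\mathcal V$ and $h=0$. With Gaussian noise and a fixed allocation whose information matrix is $\tau A$, least squares has expected uniform error exactly $2\sigma w(K,A)/\sqrt\tau$. The Gaussian maximal inequality gives
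$$w(K,A)\le\sqrt{2\log|\mathcal V|}\;\max_{v\in\mathcal V}\|v\|_{A^{-1}} .\tag{1}$$

### 1.2 Dimension-free designs and the problem of enumeration

Let $A=A^{(\gamma)}(\lambda)$. RIPS draws $\tau\ge C\log(2|\mathcal V|/\delta)$ measurements from $\lambda$. With probability $1-\delta$, it guarantees for all $v\in\mathcal V$ that
$$|\langle v,\widehat\theta-\theta_*\rangle|\le C\|v\|_{A^{-1}}\Big(\eta+\nu\sqrt{\log(2|\mathcal V|/\delta)/\tau}\Big).\tag{2}$$
The dimension does not appear, but the running time is at least linear in $|\mathcal V|$. Camilleri et al. close their paper by asking for a comparable estimator without this cost, with combinatorial bandits as the motivation. The general methods that avoid enumeration all bring the dimension back.

**Rounding.** Least squares on a rounded design needs of order $d$ measurements (Allen-Zhu et al., 2017). Regularization replaces $d$ by an effective dimension.

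**Inverse propensity scores (IPS).** The average of $A^{-1}\phi(x_t)y_t$ can need $\sqrt d$ measurements even without noise (Section 2.2).

**Multivariate robust means.** Efficient Euclidean estimators (Hopkins, 2020) replace $\log|\mathcal V|$ in (2) by $d$. Estimators adapted to a general norm or function class (Lugosi and Mendelson, 2019b; Bartl and Mendelson, 2025) have no known polynomial-time implementation.

### 1.3 Main contributions

- We prove two structure theorems for polytopes (Theorems 1 and 2). Given a description of size $m$ and any $A\succ0$, we compute $m$ vectors that span all differences in $K$ at a total length of $O(\sqrt{\log 2m})\,w(K,A)$. In case (E) the logarithm is absent.
- We give a polynomial-time estimator that needs only $\tau\ge C\log(2m/\delta)$ measurements (Theorem 3). With probability $1-\delta$, for all $v\in K-K$,
$$|\langle v,\widehat\theta-\theta_*\rangle|\le\eta\|v\|_{A^{-1}}+C\nu\,w(K,A)\sqrt{\frac{\log(2m)\log(2m/\delta)}{\tau}} .$$
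For the sets of Definition 1, this answers the question above for the uniform error, up to logarithmic factors.
- We compute suitable designs in polynomial time (Lemmas 1 and 2). Along the way we prove that the width is convex in the design, as conjectured by Katz-Samuels et al. (2020).
- We give polynomial-time algorithms for regret and pure exploration (Theorems 4 and 5). Their statistical terms match those of the enumerating algorithms of Camilleri et al. up to logarithmic factors.

## 2 The Dictionary RIPS estimator

We use the following property of the median-of-means estimator $\widehat\mu$ (Lugosi and Mendelson, 2019a). There are absolute constants $c_0,c_1$ with this guarantee. Given $\tau\ge c_1\log(2/\delta)$ i.i.d. variables of variance at most $s^2$, the estimate is within $c_0s\sqrt{\log(2/\delta)/\tau}$ of their mean with probability at least $1-\delta$.

We will apply $\widehat\mu$ to a small set of vectors, which need not be targets themselves.

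**Definition 2.** A finite set $\mathcal D$ of nonzero vectors is a *dictionary of cost $\Gamma$* for $(K,A)$ if every $v\in K-K$ can be written as
$$v=\sum_{a\in\mathcal D}\alpha_aa\qquad\text{with}\qquad\sum_a|\alpha_a|\,\|a\|_{A^{-1}}\le\Gamma .$$

In case (L), the columns $P_j$ form a dictionary, but it can be arbitrarily expensive. For example, attach a long vector to each node of a graph, and add to each edge feature the difference between the vectors at its endpoints. Differences of source-to-sink paths do not change, while the edge features blow up.

In general, replacing $P$ by $P+\Lambda M$ only translates $K$. Our first theorem shows that optimizing over $\Lambda$ always repairs the cost. Define
$$\Gamma_*=\min_\Lambda\ \max_{q\in Q}\ \sum_{j=1}^mq_j\,\|P_j+\Lambda M_j\|_{A^{-1}} .\tag{3}$$

**Theorem 1.** For every lift of size $m$ and every $A\succ0$,
$$\frac{w(K,A)}{\sqrt{2\log 2m}}\ \le\ \Gamma_*\ \le\ 2\big(1+\sqrt{\log m}\big)\,w(K,A).$$
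At a minimizer, the nonzero vectors $P_j+\Lambda M_j$ form a dictionary of cost $2\Gamma_*$. The order $\sqrt{\log m}$ in the upper bound on $\Gamma_*$ cannot be improved.

*Proof sketch.* Take $A=I$ and maximize a Gaussian objective $g$ over the lift. The reduced costs $c_j(g)$ are nonnegative, and $\sum_jq_j\,\mathbb Ec_j(g)=w(K,I)$ for *every* $q\in Q$. The vectors $-\mathbb E[c_j(g)g]$ have the form $P_j+\Lambda M_j$. Nonnegativity bounds their lengths by $2\sqrt{\log m}\,\mathbb Ec_j(g)$ plus a small remainder.

**Theorem 2.** Suppose every edge of $K$ is parallel to a vector in $\mathcal D$. Then for every $A\succ0$, the set $\mathcal D$ is a dictionary of cost $2\sqrt2\,w(K,A)$.

*Proof sketch.* Smooth the support function of $K$ with a Gaussian. Its Hessian is a nonnegative combination of projections onto edge directions, and its trace is at most the width everywhere. So the smoothed function has small curvature along any vector that correlates weakly with all edge directions.

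> **Algorithm 1: Dictionary RIPS**
>
> **Input:** a description of $K$, a design $\lambda$ with $A=A^{(\gamma)}(\lambda)\succ0$, a budget $\tau$, a confidence $\delta$.
>
> 1. Let $\mathcal D$ be the dictionary of Theorem 1 or Theorem 2.
> 2. Draw $x_1,\dots,x_\tau$ independently from $\lambda$ and observe $y_1,\dots,y_\tau$.
> 3. For $a\in\mathcal D$, set $W^{(a)}=\widehat\mu\big(\{a^\top A^{-1}\phi(x_t)y_t\}_{t\le\tau}\big)$ at confidence $\delta/m$.
> 4. Return $\widehat\theta\in\arg\min_\theta\max_{a\in\mathcal D}|\langle a,\theta\rangle-W^{(a)}|\,/\,\|a\|_{A^{-1}}$.

Steps 2–4 are RIPS applied to $\mathcal D$.

**Theorem 3.** Let $\kappa=4(1+\sqrt{\log m})$ in case (L) and $\kappa=2\sqrt2$ in case (E). Algorithm 1 runs in time polynomial in $m,d,\tau$ and the support size of $\lambda$. If $\tau\ge c_1\log(2m/\delta)$, then with probability at least $1-\delta$, for all $v\in K-K$,
$$|\langle v,\widehat\theta-\theta_*\rangle|\le\eta\,\|v\|_{A^{-1}}+2c_0\,\kappa\,\nu\,w(K,A)\sqrt{\frac{\log(2m/\delta)}{\tau}} .$$

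To estimate the values on $K$ as well as their differences, add one point $u\in K$ to $\mathcal D$. This raises the cost by $\|u\|_{A^{-1}}$.

The same argument applies outside experimental design.

**Corollary 1.** Let $\|\cdot\|_K$ be a norm whose dual unit ball $K$ has a description of size $m$. Take $\tau\ge c_1\log(2m/\delta)$ i.i.d. vectors with mean $\bar\theta$ and covariance at most a known $\Sigma\succ0$. In polynomial time one can compute $\widehat\theta$ such that, with probability at least $1-\delta$,
$$\|\widehat\theta-\bar\theta\|_K\le C\sqrt{\log(2m)\log(2m/\delta)}\;\frac{\mathbb E\|N(0,\Sigma)\|_K}{\sqrt\tau}.$$

The last fraction is the minimax risk for Gaussian data with covariance $\Sigma$.

### 2.1 Implementation of the algorithms

Every vector we use lies in the span of the listed measurements, one point of $K$, and the $m$ vectors in the description. Factoring their Gram matrix gives coordinates in $\mathbb R^d$ using only kernel evaluations. Projecting $\theta_*$ onto this span changes none of the relevant inner products and does not increase its norm.

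By linear programming duality, (3) is the second-order cone program
$$\min_{\Lambda,\pi}\ \langle b,\pi\rangle\quad\text{subject to}\quad\|P_j+\Lambda M_j\|_{A^{-1}}\le\langle M_j,\pi\rangle\quad(j\le m).$$
Step 4 is a linear program. Solving either program to a constant factor changes only the constants in Theorem 3, so we treat both as solved exactly. A Gaussian draw counts as one operation.

Linear optimization over $K$ also provides two further operations in polynomial time (Grötschel et al., 1988). One is linear optimization over the intersection of $K$ with a halfspace. The other is writing a point of $K$ as a convex combination of items.

### 2.2 Comparison to IPS and RIPS

Take features $e_1,\dots,e_d$, the uniform design, $\gamma=0$, no noise, and $\theta_*\in\{\pm1\}^d$. Let the targets have Euclidean norm at most $d^{-1/2}$, so that $\|v\|_{A^{-1}}\le1$.

Least squares needs $d$ measurements. IPS errs by at least $(d/\tau-1)/\sqrt d$ on the target $e_i/\sqrt d$ whenever coordinate $i$ is sampled. By (1) and Theorem 3, Algorithm 1 reaches error $\epsilon\le1$ with
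$$O\big(\epsilon^{-2}\log(2|\mathcal V|)\,\log(2m)\log(2m/\delta)\big)$$
measurements.

Theorem 3 has the same bias term as (2). Its statistical term can be much smaller when (1) is loose. It is weaker than (2) in two respects: the statistical term does not shrink for an individual short $v$, and $\log(1/\delta)$ multiplies the complexity instead of adding to it.

Small dictionaries of low cost do not exist for all polytopes. Appendix B gives an example.

### 2.3 Optimizing the design

Minimizing $\max_v\|v\|_{A^{-1}}$ in the usual way requires maximizing a convex quadratic over $K$, which is NP-hard in general. We optimize the width instead.

**Lemma 1.** Let $\mathcal X$ be listed explicitly and let $\gamma>0$. The map $\lambda\mapsto w(K,A^{(\gamma)}(\lambda))$ is convex. In polynomial time one can find $\lambda$ and $\widehat w$ such that, with probability at least $1-\delta$,
$$w(K,A^{(\gamma)}(\lambda))\le\widehat w\le8\min_{\lambda'}w(K,A^{(\gamma)}(\lambda')).$$

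When $\mathcal X=\mathcal Z$ is exponentially large, we allow designs on points $u\in K$. To measure $u$, pull a random arm whose mean feature is $u$. The observation has mean within $h$ of $\langle\theta_*,u\rangle$ and second moment at most $\nu^2$. The proof of Theorem 3 uses no other property of a measurement.

Following Srinivas et al. (2010), define the information gain
$$I_J=\max_{\lambda\in\triangle_{\mathcal X}}\log\det\big(I+JA^{(0)}(\lambda)\big).$$

**Lemma 2.** Suppose $\mathcal Z=\mathcal X$, $\|\phi(x)\|\le1$ for all $x$, and $\gamma=1/J$ for an integer $J\ge1$. Let $K'$ be $K$ or a nonempty intersection of $K$ with a halfspace. In time polynomial in the input and $J$, one can find a design $\lambda$ on $K'$ and $\widehat w$ such that, with probability at least $1-\delta$,
$$w(K',A^{(\gamma)}(\lambda))\le\widehat w\le C\sqrt{I_J\log(2|\mathcal X|)} .$$

## 3 Algorithms for combinatorial kernel bandits

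Our active set is always $K$ cut by a single halfspace. Such a set has a description of size at most $m^2+1$ (Lemma 3). Write
$$\Delta(u)=\max_{u'\in K}\langle\theta_*,u'-u\rangle .$$

> **Algorithm 2: Elimination with Dictionary RIPS**
>
> **Input:** $K$, $\gamma$, $\delta$, a bound $R\ge\max_K\Delta$, and a design routine.
>
> Set $K_1=K$. For $\ell=1,2,\dots$, with $r_\ell=2^{1-\ell}R$ and $\delta_\ell=\delta/(4\ell^2)$:
>
> 1. Compute $(\lambda_\ell,\widehat w_\ell)$ for $K_\ell$ at confidence $\delta_\ell$.
> 2. Get $\widehat\theta_\ell$ from Algorithm 1 on $K_\ell$, with design $\lambda_\ell$, confidence $\delta_\ell$ and budget
> $$\tau_\ell=\big\lceil C\big(1+\nu^2\widehat w_\ell^2r_\ell^{-2}\log 2m\big)\log(2m/\delta_\ell)\big\rceil .$$
> 3. If $\max_{v\in K_i-K_i}\langle v,\widehat\theta_\ell-\widehat\theta_i\rangle>5r_i/32$ for some $i<\ell$, halt.
> 4. Set $K_{\ell+1}=\{u\in K:\max_{u'\in K}\langle\widehat\theta_\ell,u'-u\rangle\le r_\ell/4\}$.

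The sets $K_\ell$ need not be nested. Step 3 prevents the algorithm from losing earlier progress once the unknown bias exceeds the target accuracy.

### 3.1 Regret minimization

Run Algorithm 2 with the routine of Lemma 2, $R=4B$ and $\delta=1/T$. If it halts in stage $\ell$, play a fixed point of $K_\ell$ from then on.

**Theorem 4.** Under the conditions of Lemma 2, this algorithm runs in time polynomial in $m,d,J,T$ and satisfies
$$\mathbb E R_T\le C\sqrt{I_J\log(2|\mathcal X|)}\,\Big(T\big(h+\|\theta_*\|/\sqrt J\big)+\nu\sqrt T\log(2mT)\Big)+2hT+CB\log(2mT).$$

For $h=0$, $J=T$, and bounded $\|\theta_*\|$ and $\nu$, the regret is $\widetilde O(\sqrt{I_TT\log|\mathcal X|})$. In $d$ dimensions this is $\widetilde O(\sqrt{dT\log|\mathcal X|})$. The learner sees one scalar per round, and the noise need only have finite variance.

### 3.2 Pure exploration

Fix $0<\epsilon<R$ and let $L=\lceil\log_2(R/\epsilon)\rceil$. Run $L$ stages of Algorithm 2 with the routine of Lemma 1. Output an item $\widehat z$ that is best under the last estimate.

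Let $z_*$ maximize $\langle\theta_*,\phi(z)\rangle$, let $G_\lambda\sim N(0,A^{(\gamma)}(\lambda)^{-1})$, and define
$$\Psi=\min_{\lambda\in\triangle_{\mathcal X}}\left(\mathbb E\max_{z\in\mathcal Z}\frac{\langle\phi(z)-\phi(z_*),G_\lambda\rangle}{\max\{\epsilon,\Delta(\phi(z))\}}\right)^2 .$$

**Theorem 5.** Suppose $\eta\sqrt\Psi\le1/2600$. With probability at least $1-\delta$, we have $\mu_{\widehat z}\ge\max_z\mu_z-\epsilon-2h$, and the number of measurements is at most
$$CL\,\big(1+\nu^2\Psi\log 2m\big)\log(2mL/\delta).$$
The running time is polynomial in $|\mathcal X|,m,d$ and the number of measurements.

By (1), $\Psi\le2\rho^*(\gamma,\epsilon)\log|\mathcal Z|$. Here
$$\rho^*(\gamma,\epsilon)=\min_\lambda\max_z\frac{\|\phi(z)-\phi(z_*)\|^2_{A^{(\gamma)}(\lambda)^{-1}}}{\max\{\epsilon,\Delta(\phi(z))\}^2}$$
is the complexity in Theorem 4 of Camilleri et al.

### 3.3 Comparing to earlier algorithms

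The quantity $\Psi$ is a regularized version of the complexity of Katz-Samuels et al. (2020). Their efficient algorithm also multiplies this complexity by $\log(1/\delta)$. It requires coordinate measurements and sub-Gaussian noise, and it pays an additive $d$ per stage. Theorem 5 removes all three restrictions, under Assumptions 2 and 3.

Our bandit algorithms tolerate less bias than those of Camilleri et al. The loss is up to a factor $\sqrt{\log|\mathcal Z|}$ in the bias term of each stage. It comes from choosing designs for their width, and it is absent from Theorem 3.

## 4 Related work

The model, the RIPS estimator and its bias analysis are due to Camilleri et al. (2021). Tajdini et al. (2025) extend RIPS to heavier tails and still compute one estimate per arm. For coordinate measurements and binary targets, Katz-Samuels et al. (2021) use shrunken importance weights and chaining.

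**Combinatorial bandits.** Width-based designs and their stochastic optimization come from Katz-Samuels et al. (2020), who proved convexity for diagonal information matrices. Wagenmaker et al. (2021) use such designs for regret. Their efficient implementation is for semi-bandit feedback, and their bound for scalar feedback has an additive $d^2$. For bounded losses, Hazan and Karnin (2016) obtain $\widetilde O(d\sqrt T)$ regret efficiently. The proof of Lemma 2 adapts the posterior sampling analysis of Russo and Van Roy (2014).

**Mean estimation in general norms.** Lugosi and Mendelson (2019b) compete with the expected error of the sample mean. Aden-Ali et al. (2026) show that this benchmark can be polynomially worse than the Gaussian width, and they determine the minimax risk for $\ell_p$ norms. Bartl and Mendelson (2025) reach the width by chaining, under a moment assumption and with exponentially large nets. To our knowledge, Corollary 1 is the first polynomial-time guarantee near the width for all norms with small descriptions.

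**Geometry of polytopes.** Talagrand (1987) showed that the width of any set is certified by the convex hull of a sequence of short vectors. That sequence may be exponentially long, and the chaining algorithms of Borst et al. (2021) are polynomial in the number of points. Theorems 1 and 2 use only $m$ vectors, at a logarithmic loss.

Theorem 1 starts from the slack factorization of Yannakakis (1991). It uses the level-one inequality (see O'Donnell, 2014) and the projection onto linear functions familiar from $K$-convexity (see Pisier, 1989). The closest argument is that of Fawzi (2021). He combines Gaussian objectives with hypercontractivity on the vertex side of the factorization to rule out small lifts for density matrices. We work on the objective side, where the argument applies to every polytope and produces a dictionary. The trace bound used for Theorem 2 appears in the analysis of perturbed leaders by Abernethy et al. (2014).

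## 5 Conclusion

For polytopes with small lifts or few edge directions, a continuous design can be carried out in polynomial time with far fewer measurements than dimensions. We do not know whether the logarithmic losses can be removed. Our results also leave out general semidefinite lifts and perfect matchings in non-bipartite graphs.

# Appendix

## Outline

Appendix A collects facts about the width. Appendices B and C construct the dictionaries, and Appendix D analyzes the estimator. Appendix E computes the designs. Appendices F–H analyze the bandit algorithms.

## A Facts about the Gaussian width

Write $s_K(x)=\max_{u\in K}\langle u,x\rangle$ and $w=w(K,A)$.

**(W1)** For $u,u'\in K$ we have $\|u-u'\|_{A^{-1}}\le\sqrt{2\pi}\,w$. Indeed, the segment $[u,u']$ has width $\|u-u'\|_{A^{-1}}/\sqrt{2\pi}$.

**(W2)** If $A\succeq cA'$ with $c>0$, then $w(K,A)\le c^{-1/2}w(K,A')$. This follows from Jensen's inequality, since a Gaussian with covariance $(cA')^{-1}$ is $G$ plus an independent centered vector.

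**(W3)** Fix $u\in K$ and put $F_u(G)=s_K(G)-\langle u,G\rangle$. This variable is nonnegative and has mean $w$. By (W1), it is a $\sqrt{2\pi}w$-Lipschitz function of the standard Gaussian $A^{1/2}G$. The Gaussian Poincaré and concentration inequalities give
$$\mathbb EF_u^2\le(1+2\pi)w^2,\qquad\mathbb EF_u^4\le Cw^4 .$$
Concentration also shows that $3/2$ times the average of $C\log(2/\delta)$ independent copies lies in $[w,2w]$ with probability at least $1-\delta$.

**(W4)** Suppose a randomized routine returns a design of expected width at most $a$. Run it $\lceil\log_2(2/\delta)\rceil$ times, estimate each width by (W3), and keep the smallest estimate $\widehat w$. By Markov's inequality, each run has width at most $2a$ with probability at least $1/2$. So with probability at least $1-\delta$, the retained design satisfies $w\le\widehat w\le4a$.

In Appendices B and C we apply $A^{-1/2}$ to all vectors. Then $A=I$, norms are Euclidean, and $g$ denotes a standard Gaussian vector.

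## B Dictionaries from lifts, Proof of Theorem 1

Translate so that $u_0=0$, and delete redundant rows of $M$.

**Dictionary property and lower bound.** Fix a minimizer $\Lambda$ and write $p_j=P_j+\Lambda M_j$. For $q,q'\in Q$,
$$Pq-Pq'=\sum_j(q_j-q_j')p_j,\qquad\sum_j|q_j-q'_j|\,\|p_j\|\le2\Gamma_* .$$
Moreover, $K+\Lambda b$ lies in $\Gamma_*$ times the convex hull of at most $2m$ unit vectors $\pm p_j/\|p_j\|$. So (1) gives $w\le\Gamma_*\sqrt{2\log2m}$.

**Upper bound.** For each $g$, choose an optimal dual solution $\pi(g)$ of the linear program $\max_{q\in Q}\langle g,Pq\rangle$. Thus
$$c(g):=M^\top\pi(g)-P^\top g\ge0,\qquad\langle b,\pi(g)\rangle=s_K(g).$$
Use the first optimal basis in a fixed order. Then $\pi$ is linear on each of finitely many measurable pieces, so all moments below exist.

For every $q\in Q$,
$$\sum_jq_jc_j(g)=s_K(g)-\langle g,Pq\rangle=F_{Pq}(g).$$
All terms on the left are nonnegative. Hence (W3) gives
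$$\sum_jq_j\,\mathbb Ec_j=w,\qquad q_j(\mathbb Ec_j^2)^{1/2}\le\sqrt{1+2\pi}\,w\quad\text{for each }j.\tag{4}$$

Now take $\Lambda=-\mathbb E[g\,\pi(g)^\top]$. Since $\mathbb Egg^\top=I$,
$$P+\Lambda M=\mathbb E\big[g\,(P^\top g-M^\top\pi(g))^\top\big],\qquad\text{so}\qquad p_j=-\mathbb E[c_j(g)\,g].$$

Let $\zeta$ be standard normal with density $\varphi$, and let $t\ge0$. Then
$$\mathbb E(\zeta-t)_+^2=\int_0^\infty s^2\varphi(s+t)\,ds\le\tfrac12e^{-t^2/2}.$$
For a unit vector $a$, apply this with $\zeta=-\langle a,g\rangle$. Nonnegativity of $c_j$ and Cauchy–Schwarz give
$$\langle a,p_j\rangle=\mathbb E[c_j\zeta]\le t\,\mathbb Ec_j+\mathbb E[c_j(\zeta-t)_+]\le t\,\mathbb Ec_j+\frac{e^{-t^2/4}}{\sqrt2}(\mathbb Ec_j^2)^{1/2}.$$
Maximize over $a$, multiply by $q_j$, sum over $j$, and use (4):
$$\sum_jq_j\|p_j\|\le tw+m\,e^{-t^2/4}\sqrt{\tfrac{1+2\pi}{2}}\;w\le\big(t+2m\,e^{-t^2/4}\big)w .$$
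The choice $t=2\sqrt{\log m}$ proves the upper bound.

**Tightness.** Let $a_1,\dots,a_m$ be a $1/2$-net of the unit sphere in $\mathbb R^d$, with $m\le5^d$. The polytope $K=\{u:\langle a_j,u\rangle\le1\text{ for all }j\}$ lies in the ball of radius 2, so $w\le2\sqrt d$. Lift it by the slacks $q_j(u)=1-\langle a_j,u\rangle$.

For any $\Lambda$, the vector $\sum_jq_j(u)p_j-u$ is constant on $K$. Hence $-\sum_jp_ja_j^\top=I$, and taking traces gives $\sum_j\|p_j\|\ge d$. Since $q(0)$ is the all-ones vector, $\Gamma_*\ge d\ge\frac13w\sqrt{\log m}$. ∎

**Polytopes without small dictionaries.** Let $K=\operatorname{conv}\{ss^\top-I:s\in\{\pm1\}^n\}$, with the Frobenius inner product. By (1), $w\le Cn^{3/2}$.

Let $Y=ss^\top-I$ for a uniform $s$. Since $0=\mathbb EY\in K$, any dictionary of size $m$ and cost $\Gamma$ satisfies
$$n^2-n=\langle Y,Y\rangle\le\Gamma\max_{a\in\mathcal D}|\langle a,Y\rangle|/\|a\| .$$
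Hypercontractivity gives $\|\langle a,Y\rangle\|_{L_p}\le Cp\|a\|$ for $p\ge2$. So the maximum has mean at most $C\log2m$, and $\Gamma\ge w\sqrt n/(C\log2m)$. Combined with Theorem 1, this forces every lift to have size $\exp(\Omega(n^{1/3}))$, the exponent in Fawzi (2021).

## C Dictionaries from edges, Proof of Theorem 2

Assume $K$ is not a point. For a vertex $u$, let $N_u$ be the cone of objectives maximized at $u$. These cones cover $\mathbb R^d$ and overlap in sets of measure zero. The facets of $N_u$ are the sets $N_u\cap N_{u'}$ with $u'$ adjacent to $u$. The outer unit normal of such a facet is $(u'-u)/\|u'-u\|$.

Define $\Phi(x)=\mathbb Es_K(x+g)$ and $p_u(x)=\mathbb P(x+g\in N_u)$. Then $\Phi$ is smooth and
$$\nabla\Phi(x)=\sum_up_u(x)\,u .$$
Let $\beta_{uu'}(x)\ge0$ be the surface integral of the $N(x,I)$ density over $N_u\cap N_{u'}$. Differentiating the density and then applying the divergence theorem gives
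$$\nabla p_u(x)=\mathbb E\big[g\,\mathbf 1\{x+g\in N_u\}\big]=\sum_{u'\sim u}\beta_{uu'}(x)\frac{u-u'}{\|u-u'\|}.$$

The first expression bounds the trace of the Hessian:
$$\operatorname{tr}\nabla^2\Phi(x)=\sum_u\mathbb E\big[\langle u,g\rangle\mathbf 1\{x+g\in N_u\}\big]\le\mathbb Es_K(g)=w.\tag{5}$$
The second, after pairing the two endpoints of each edge, gives
$$\nabla^2\Phi(x)=\sum_{\text{edges }\{u,u'\}}\beta_{uu'}(x)\frac{(u-u')(u-u')^\top}{\|u-u'\|}.\tag{6}$$

Let $y$ satisfy $|\langle y,a\rangle|\le\|a\|$ for all $a\in\mathcal D$. Then $\langle y,u-u'\rangle^2\le\|u-u'\|^2$ on every edge. By (5) and (6), $y^\top\nabla^2\Phi(x)y\le w$ for every $x$.

Jensen's inequality gives $s_K\le\Phi$, and $\Phi(0)=w$. So for $t>0$, Taylor's theorem gives
$$t\big(s_K(y)+s_K(-y)\big)\le\Phi(ty)+\Phi(-ty)\le2w+t^2w .$$
Taking $t=\sqrt2$ yields $s_{K-K}(y)\le2\sqrt2\,w$. By homogeneity, for all $y$,
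$$s_{K-K}(y)\le2\sqrt2\,w\,\max_{a\in\mathcal D}|\langle y,a\rangle|/\|a\| .$$
The right side is the support function of $2\sqrt2\,w\operatorname{conv}\{\pm a/\|a\|:a\in\mathcal D\}$. This set therefore contains $K-K$. ∎

## D Concentration of Dictionary RIPS, Proof of Theorem 3 and Corollary 1

Let $Z_t=A^{-1}\phi(x_t)y_t$ and $\bar\theta=\mathbb EZ_t$. The vectors $Z_t$ are i.i.d., and
$$\mathbb E\langle a,Z_t\rangle^2\le\nu^2a^\top A^{-1}A^{(0)}(\lambda)A^{-1}a\le\nu^2\|a\|^2_{A^{-1}} .$$
Put $\varrho=c_0\nu\sqrt{\log(2m/\delta)/\tau}$. By a union bound, with probability at least $1-\delta$,
$$|W^{(a)}-\langle a,\bar\theta\rangle|\le\varrho\|a\|_{A^{-1}}\quad\text{for all }a\in\mathcal D .$$
On this event $\bar\theta$ has objective value at most $\varrho$ in Step 4. Therefore $|\langle a,\widehat\theta-\bar\theta\rangle|\le2\varrho\|a\|_{A^{-1}}$ on $\mathcal D$. The dictionary has cost $\kappa w$, so
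$$|\langle v,\widehat\theta-\bar\theta\rangle|\le2\varrho\kappa w\quad\text{for all }v\in K-K.\tag{7}$$

We bound the bias directly on $v$, so that the dictionary does not amplify it. We have
$$\bar\theta-\theta_*=A^{-1}\sum_x\lambda_x\phi(x)\big(\mu_x-\langle\theta_*,\phi(x)\rangle\big)-\gamma A^{-1}\theta_* .$$
By Cauchy–Schwarz,
$$|\langle v,\bar\theta-\theta_*\rangle|\le h\big(v^\top A^{-1}A^{(0)}(\lambda)A^{-1}v\big)^{1/2}+\gamma\|v\|_{A^{-1}}\|\theta_*\|_{A^{-1}}\le\eta\|v\|_{A^{-1}} .$$
Adding (7) proves the error bound. The running time follows from Section 2.1.

For Corollary 1, let the $Z_t$ be the given vectors, with $A=\Sigma^{-1}$ and $\nu=1$. The proof of (7) needs only $\operatorname{Var}\langle a,Z_t\rangle\le\|a\|^2_{A^{-1}}$. Finally, $K-K=2K$ and $w=\mathbb E\|N(0,\Sigma)\|_K$. ∎

## E Computing designs, Proof of Lemmas 1 and 2

**Convexity.** Let $A_0,A_1\succ0$. Choose an invertible $U$ such that both $U^\top A_0U$ and $U^\top A_1U$ are diagonal. For $A_t=(1-t)A_0+tA_1$, write $U^\top A_tU=\operatorname{diag}(a_i(t))$. Each $a_i$ is positive and affine in $t$. Then
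$$w(K,A_t)=\Theta\big(a_1(t)^{-1/2},\dots,a_d(t)^{-1/2}\big),\qquad\Theta(s)=\mathbb Es_K\big(U\operatorname{diag}(s)g\big).$$
The function $\Theta$ is convex, and it is even in each coordinate. It is therefore nondecreasing in each coordinate on the positive orthant. Each $a_i(t)^{-1/2}$ is convex, so the composition is convex.

**Listed measurements.** Let $n=|\mathcal X|$, $f(\lambda)=w(K,A^{(\gamma)}(\lambda))$ and $f_*=\min f$. We may assume $K$ is not a point, so $f_*>0$. Let
$$\mathcal L=\{\lambda\in\triangle_{\mathcal X}:\lambda_x\ge1/(2n)\text{ for all }x\}.$$
Mixing an optimal design with the uniform one and using (W2) gives $\min_{\mathcal L}f\le\sqrt2f_*$. On $\mathcal L$ we also have $f\le\sqrt{2n}f_*$ and $\|\phi(x)\|^2_{A^{-1}}\le2n$.

Fix $u\in K$. Differentiating the $N(0,A^{-1})$ density gives
$$\frac{\partial f}{\partial\lambda_x}=\frac12\,\mathbb E\Big[F_u(G)\big(\|\phi(x)\|^2_{A^{-1}}-\langle\phi(x),G\rangle^2\big)\Big].$$
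So one Gaussian draw and one linear optimization give an unbiased gradient. By (W3) and Cauchy–Schwarz, its expected squared norm is at most $Cn^4f_*^2$.

Run $k$ steps of projected stochastic gradient descent on $\mathcal L$ with step size $\alpha$. The averaged iterate has expected excess value at most $1/(\alpha k)+C\alpha n^4f_*^2$ (Nemirovski et al., 2009).

To choose $\alpha$, apply (W3) to the uniform design. With probability $1-\delta/2$, this gives $f_0\in[f_*,2\sqrt{2n}f_*]$. Take $\alpha=1/(n^2f_0\sqrt k)$. The excess is then at most $Cn^{5/2}f_*/\sqrt k$, so $k=Cn^5$ steps give expected width at most $2f_*$. Applying (W4) at confidence $\delta/2$ proves Lemma 1. ∎

**Implicit measurements.** Start with $A_0=I/J$. For $i=1,\dots,J$:

1. Draw $G_i\sim N(0,A_{i-1}^{-1})$.
2. Let $u_i$ be a vertex of $K'$ maximizing $\langle u,G_i\rangle$.
3. Set $A_i=A_{i-1}+u_iu_i^\top/J$.

Let $\lambda$ be uniform on $u_1,\dots,u_J$. Then $A^{(\gamma)}(\lambda)=A_J$.

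By Lemma 3 below, $K'$ has at most $|\mathcal X|^2$ vertices. Let $Y_i$ be the maximum of $|\langle u,G_i\rangle|/\|u\|_{A_{i-1}^{-1}}$ over its nonzero vertices. Then $\mathbb EY_i^2\le C\log(2|\mathcal X|)$. By (W2) and Cauchy–Schwarz,
$$\mathbb Ew(K',A_J)\le\frac1J\sum_i\mathbb E\langle u_i,G_i\rangle\le C\sqrt{\log(2|\mathcal X|)}\,\Big(\mathbb E\sum_ib_i\Big)^{1/2},\qquad b_i=\frac{\|u_i\|^2_{A_{i-1}^{-1}}}{J}.$$
Since $b_i\le1$, the matrix determinant lemma gives
$$\sum_ib_i\le2\sum_i\log(1+b_i)=2\log\det\Big(I+\sum_iu_iu_i^\top\Big)\le2I_J .$$
The last step uses $uu^\top\preceq\sum_x\alpha_x\phi(x)\phi(x)^\top$ for any convex combination $u=\sum_x\alpha_x\phi(x)$. Applying (W4) proves Lemma 2. ∎

## F The elimination argument

**Lemma 3.** Let $K$ have $n$ vertices and a description of size $m$. Let $H=\{u:\langle c,u\rangle\ge t\}$ meet $K$. Then $K\cap H$ has at most $n^2$ vertices and an efficiently computable description of size at most $m^2+1$.

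*Proof.* In case (L), add one slack variable.

A $k$-dimensional face of $K\cap H$ is of one of two kinds. Either it lies in a $k$-dimensional face of $K$, or it is the intersection of $\partial H$ with a $(k+1)$-dimensional face not contained in $\partial H$.

For $k=0$ this gives at most $n+\binom n2\le n^2$ vertices. For $k=1$ in case (E), a two-dimensional face is spanned by two listed directions $a,a'$. Its intersection with $\partial H$ is parallel to $\langle c,a'\rangle a-\langle c,a\rangle a'\ne0$. Adding these vectors gives a list of size at most $m^2$. ∎

Let $S(r)=\{u\in K:\Delta(u)\le r\}$ and fix $u_*\in S(0)$. Call stage $\ell$ *accurate* if $|\langle v,\widehat\theta_\ell-\theta_*\rangle|\le r_\ell/32$ for all $v\in K_\ell-K_\ell$.

**Lemma 4.** Suppose stages $1,\dots,k$ are accurate.

1. The algorithm does not halt in these stages, and $S(r_\ell/4)\subseteq K_\ell\subseteq S(r_\ell)$ for $\ell\le k+1$.
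2. If $k\ge1$, every active set $K_\ell$ with $\ell>k$ lies in $S(r_k)$.

*Proof.* We first extend an error bound beyond the set on which it is known. Suppose $S(r/4)\subseteq K'$ and $|\langle v,e\rangle|\le\beta r$ on $K'-K'$. Then
$$|\langle u-u',e\rangle|\le\beta\max\{r,4\rho\}\quad\text{for all }u,u'\in S(\rho).\tag{8}$$
Indeed, shrinking $u$ and $u'$ toward $u_*$ by the factor $r/\max\{r,4\rho\}$ moves both into $S(r/4)$.

We prove the first claim by induction. The inclusions hold for $K_1=K=S(R)$. Assume they hold up to stage $\ell\le k$, and put $r=r_\ell$.

For $i<\ell$, we have $K_i\subseteq S(r_i)$. So (8) bounds the error of $\widehat\theta_\ell$ on $K_i-K_i$ by $r_i/8$. The error of $\widehat\theta_i$ there is at most $r_i/32$. Hence Step 3 does not halt.

Write $\widehat\Delta(u)=\max_{u'\in K}\langle\widehat\theta_\ell,u'-u\rangle$. By (8), for all $u\in K$,
$$|\langle u-u_*,\widehat\theta_\ell-\theta_*\rangle|\le\max\{r/32,\Delta(u)/8\}.$$
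In particular $0\le\widehat\Delta(u_*)\le r/32$. Also $\widehat\Delta(u)=\widehat\Delta(u_*)+\langle\widehat\theta_\ell,u_*-u\rangle$. It follows that:

- if $\Delta(u)\le r/8$, then $\widehat\Delta(u)\le r/32+r/8+r/32<r/4$;
- if $\Delta(u)>r/2$, then $\widehat\Delta(u)\ge7\Delta(u)/8>r/4$.

Thus $S(r/8)\subseteq K_{\ell+1}\subseteq S(r/2)$, which completes the induction.

For the second claim, $K_{k+1}\subseteq S(r_k)$ is already known. Suppose a stage $\ell>k$ passes Step 3. Then the error of $\widehat\theta_\ell$ on $K_k-K_k$ is at most $5r_k/32+r_k/32=3r_k/16$. If $\Delta(u)>r_k$, then (8) gives
$$\langle\widehat\theta_\ell,u_*-u\rangle\ge\Delta(u)-\tfrac34\Delta(u)>r_\ell/4 .$$
Hence $u\notin K_{\ell+1}$. ∎

Condition on the past in each stage, and apply Theorem 3, Lemma 3 and (W1). For a large enough constant in $\tau_\ell$, every completed stage satisfies its design guarantee and
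$$\max_{v\in K_\ell-K_\ell}|\langle v,\widehat\theta_\ell-\theta_*\rangle|\le r_\ell/64+\sqrt{2\pi}\,\eta\,\widehat w_\ell ,\tag{9}$$
except with total probability $\sum_\ell2\delta_\ell\le\delta$. Call this good event $\mathcal E$.

## G Regret bound, Proof of Theorem 4

If $h>B$, then $R_T\le2BT\le2hT$ and there is nothing to prove. Otherwise $\max_K\Delta\le2B+2h\le R$.

Let $\omega=C\sqrt{I_J\log(2|\mathcal X|)}$ be the bound of Lemma 2, and put $\bar r=64\sqrt{2\pi}\,\eta\,\omega$. On $\mathcal E$, inequality (9) shows that every completed stage with $r_\ell\ge\bar r$ is accurate. We claim that
$$K_\ell\subseteq S(\max\{r_\ell,2\bar r\})\quad\text{for every active set.}$$
If $r_1<\bar r$, this is immediate from $K=S(r_1)$. If $r_\ell\ge\bar r$, it follows from the first part of Lemma 4. Otherwise, apply the second part to the last $k$ with $r_k\ge\bar r$, which satisfies $r_k<2\bar r$.

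A halt can occur only in a stage with $r_\ell<\bar r$. So the point played afterwards has gap at most $2\bar r$.

Measuring $u\in K$ incurs conditional expected regret at most $\Delta(u)+2h$. The complement of $\mathcal E$ contributes at most $2BT\delta=2B$. Let $T_\ell\le\tau_\ell$ be the time spent in stage $\ell$. Then
$$\mathbb ER_T\le2hT+2\bar rT+2B+\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_\ell r_\ell T_\ell\Big].$$

Put $\iota=\log(2mT)$. At most $T$ stages are played, so on $\mathcal E$ each has $\tau_\ell\le C\iota(1+\nu^2\omega^2\iota/r_\ell^2)$. For any $s>0$, summing two geometric series gives
$$\sum_\ell r_\ell T_\ell\le sT+\sum_{\ell:\,r_\ell>s}r_\ell T_\ell\le sT+C\iota R+C\nu^2\omega^2\iota^2/s .$$
Choose $s=\nu\omega\iota/\sqrt T$, and recall that $\eta=h+\|\theta_*\|/\sqrt J$. ∎

## H Sample complexity, Proof of Theorem 5

We first bound the width of $S(r)$ for $r\ge\epsilon$. Take a design attaining $\Psi$, and let
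$$Y=\max_z\frac{\langle\phi(z)-\phi(z_*),G_\lambda\rangle}{\max\{\epsilon,\Delta(\phi(z))\}}\ \ge0 .$$
Write $u\in S(r)$ as a convex combination $\sum_z\alpha_z\phi(z)$. Since $\Delta$ is affine and nonnegative,
$$\langle u-\phi(z_*),G_\lambda\rangle\le Y\sum_z\alpha_z\big(\epsilon+\Delta(\phi(z))\big)\le2rY .$$
Hence
$$\min_\lambda w\big(S(r),A^{(\gamma)}(\lambda)\big)\le2r\sqrt\Psi.\tag{10}$$

Work on $\mathcal E$. Let $\ell\le L$, so that $r_\ell>\epsilon$, and suppose all earlier stages are accurate. Lemma 4 gives $K_\ell\subseteq S(r_\ell)$. Lemma 1 and (10) then give $\widehat w_\ell\le16r_\ell\sqrt\Psi$. The bias term in (9) is at most
$$16\sqrt{2\pi}\,\eta\sqrt\Psi\,r_\ell\le r_\ell/64 .$$
So stage $\ell$ is accurate. By induction, all $L$ stages are accurate and none halts.

The output satisfies $\phi(\widehat z)\in K_{L+1}\subseteq S(r_{L+1})\subseteq S(\epsilon)$. By Assumption 1, $\mu_{\widehat z}\ge\max_z\mu_z-\epsilon-2h$.

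Finally, $\widehat w_\ell^2/r_\ell^2\le256\Psi$ in every stage. Summing $\tau_\ell$ over $\ell\le L$ gives the stated number of measurements. ∎
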